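# Lasso and elastic-net model-assisted estimation when the number of auxiliary variables is of the order of the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based results for lasso and elastic-net model-assisted estimators concern fits whose complexity is negligible relative to the sample size $n$. We determine the first-order behavior of these estimators when the number $p$ of variables, and the number selected, may be of order $n$. The population is fixed and no model is assumed. We show that the sample fit behaves like a fit to the whole population in which each unit is down-weighted according to its leverage and its response is perturbed by Gaussian noise. The weights and noise variances solve an explicit system of equations. This gives the limiting empirical distributions of the residuals and coefficients, the exact asymptotic design bias, and a necessary and sufficient condition for design consistency. The predictors may be correlated and $p$ may exceed $n$. We assume a high-entropy design with inclusion probabilities bounded away from 0 and 1, weights bounded away from 0, and eigenvalue, sparsity, moment and small-influence conditions. In a stratified example with irrelevant predictors, the lasso estimator is inconsistent for arbitrarily small positive limits of $p/n$.

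*Key words: Design bias; Design consistency; Elastic net; High-entropy design; Lasso; Leverage.*

## 1 Introduction

A model-assisted estimator adds a design-weighted sum of residuals to a sum of predictions. With a fixed number $p$ of auxiliary variables, this correction makes the estimator design-consistent however poor the working model is. See Robinson and Särndal (1983) for the generalized regression (GREG) estimator and McConville et al. (2017) for the lasso.

Dagdoug, Goga and Haziza (2020) asked how far this protection extends when $p$ grows. They proved consistency of the GREG, ridge, lasso and elastic-net estimators when $p^3/n\to0$. For the last two they reached $p/n\to0$ with orthogonal predictors, and left the non-orthogonal case open. Related design-based results require a small dimension or a very sparse fit (Bloniarz et al., 2016; Lei and Ding, 2021; Chauvet and Goga, 2022), or change the estimator by cross-fitting (An et al., 2026). Eustache et al. (2025) and Bouhadra and Dagdoug (2026) let $p$ be proportional to $n$, for the GREG estimator under a linear superpopulation model.

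Outside survey sampling, the lasso is well understood in this proportional regime when the predictors are Gaussian and the linear model holds (Bayati and Montanari, 2012; Celentano et al., 2023). Zhang et al. (2026) consider non-Gaussian random data, and Dudeja et al. (2023) and Gorini et al. (2026) study iterative algorithms on certain semi-random and deterministic matrices. In design-based inference, the predictors and the responses are both fixed and only the sample is random.

The aim of this paper is to obtain the exact limit of the lasso and elastic-net estimators in that setting. Under assumptions (H1)–(H5) below, summarized in the abstract, Result 3.1 shows that the sample fit is equivalent to a *noisy census*. In this census, the response of unit $i$ is perturbed by Gaussian noise and the unit receives the weight
$$\omega_i=\frac{\pi_i-\ell_i}{\pi_i(1-\ell_i)},$$
where $\pi_i$ is its inclusion probability and $\ell_i$ its expected leverage. If $e_i$ is its expected residual and $N$ the population size, the error in the estimated total is
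$$-\sum_{i}(1-\omega_i)e_i+o_{\rm p}(N).$$
The design weights therefore do not, in general, protect against misspecification in this regime.

The closest earlier work uses the non-rigorous replica method to approximate averages over resamples of a fixed data set. See Malzahn and Opper (2003) for quadratic penalties, and Obuchi and Kabashima (2019) and Takahashi and Kabashima (2019) for the lasso. For least squares with $n\gtrsim p\log p$, a leverage-dependent reweighting appears in Niu et al. (2025, 2026). Quadratic penalties are a special case of our results, but our contribution concerns the $L^1$ penalty with correlated predictors. There the fit is neither linear nor separable across variables, and the criterion need not be strongly convex.

The proof borrows several ideas. We approximate the solution by an iteration and then use a stability argument, as in Bayati and Montanari (2012). The iteration starts at its stationary variance (Bolthausen, 2014), and each unit's effect on itself is removed (Ma and Ping, 2017). The main new tools are a comparison lemma for arbitrary deterministic matrices (Lemma 4) and an approximation of the lasso that preserves its expected Jacobian.

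The paper is organized as follows. Section 2 gives the setup. Section 3 defines the noisy census, states the main results and discusses the assumptions. Section 4 treats a stratified example, and Section 5 contains final remarks. The proofs are in the Appendix.

## 2 The setup

Let $U=\{1,\dots,N\}$ be a finite population with survey values $y=(y_i)$, total $t_y$, and an $N\times p$ matrix $X$ of auxiliary variables with rows $x_i^\top$. The columns are scaled to have norm of order one, which amounts to dividing standardized variables by $\sqrt N$. A sample $S$ is drawn from a design with inclusion probabilities $\pi_i$, and $n=\sum_i\pi_i$. We write
$$\xi_i=\mathbf 1(i\in S)/\pi_i,\qquad \sigma_i^2=1/\pi_i-1 .$$
Products and quotients of vectors are taken coordinatewise. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.

Given $\lambda_j\ge0$ and a nonnegative diagonal matrix $\Lambda$, let
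$$\widehat\beta\in\arg\min_\beta\ \frac12\sum_{i\in S}\frac{(y_i-x_i^\top\beta)^2}{\pi_i}+\rho(\beta),\qquad \rho(\beta)=\sum_{j=1}^p\lambda_j|\beta_j|+\frac12\beta^\top\Lambda\beta .\tag{1}$$
This is the elastic net, and it is the lasso when $\Lambda=0$. Some variables, such as the intercept, may be unpenalized. We put $J=\{j:\lambda_j>0\}$. With $\widehat e=y-X\widehat\beta$, the model-assisted estimator is
$$\widehat t_{\rm pen}=\sum_{i\in U}x_i^\top\widehat\beta+\sum_{i\in S}\frac{\widehat e_i}{\pi_i}=t_y+\sum_{i\in U}(\xi_i-1)\widehat e_i .\tag{2}$$

We call $(\beta,w)$ a *subgradient pair* if $|w_j|\le\lambda_j$ for all $j$, and $w_j=\lambda_j\,{\rm sign}(\beta_j)$ whenever $\beta_j\neq0$. Any two such pairs satisfy $(\beta_j-\beta_j')(w_j-w'_j)\ge0$. A vector $\widehat\beta$ solves (1) if and only if it forms a subgradient pair with its *score* $\widehat w=X^\top(\xi\widehat e)-\Lambda\widehat\beta$.

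## 3 Penalized estimators and the noisy census

### 3.1 The noisy census

Let $\omega\in(0,1]^N$, $\Omega={\rm diag}(\omega)$ and $T=X^\top\Omega X+\Lambda$. For $\epsilon\in\mathbb R^N$, let $\beta(\epsilon)$ minimize
$$\frac12\sum_{i\in U}\omega_i(y_i+\epsilon_i-x_i^\top\beta)^2+\rho(\beta).$$
Its fitted values are $F(\epsilon)=X\beta(\epsilon)$ and its score is $w(\epsilon)=X^\top\Omega(y+\epsilon)-T\beta(\epsilon)$. If $\Delta$ denotes the difference between two such fits, then $\Delta\beta^\top\Delta w\ge0$ gives
$$\Delta F^\top\Omega\,\Delta F+\Delta\beta^\top\Lambda\,\Delta\beta\le\Delta F^\top\Omega\,\Delta\epsilon .\tag{3}$$
Hence $F$ and $w$ are uniquely defined and Lipschitz.

Let $A$ consist of the support of $\beta(\epsilon)$ and the variables outside $J$. Once $A$ and the signs are given, the optimality equations are linear. Thus, as in Tibshirani and Taylor (2012), the Jacobian is almost everywhere
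$$\nabla F=X_AT_A^{+}X_A^\top\Omega,\tag{4}$$
where $T_A^+$ is the pseudo-inverse of the principal submatrix of $T$ on $A$.

Now let the $\epsilon_i$ be independent $\mathcal N(0,s_i^2)$ with $s_i>0$, and let $\mathbb E$ denote expectation over this noise. Define
$$\ell_i=\mathbb E\,\frac{\partial F_i}{\partial\epsilon_i},\qquad e=y-\mathbb EF(\epsilon),\qquad r(\epsilon)=\frac{y-F(\epsilon)+\ell\epsilon}{1-\ell}.$$
The variable $r_i$ plays the role of a leave-one-out residual. The parameters $(\omega,s)$ of the noisy census are required to satisfy $\ell_i<1$ and
$$\omega_i=\frac{\pi_i-\ell_i}{\pi_i(1-\ell_i)},\qquad s_i^2=\sigma_i^2\,\mathbb E\,r_i(\epsilon)^2,\qquad i\in U.\tag{5}$$
The first equation implies
$$1-\omega_i=\frac{\sigma_i^2\ell_i}{1-\ell_i},\qquad \omega_i(1-\ell_i)\xi_i=\xi_i(1-\ell_i\xi_i).\tag{6}$$

To see where (5) comes from, suppose that a vector $\epsilon$ solves $\epsilon=(\xi-1)r(\epsilon)$. Then $y-F=(1-\ell\xi)r$, and (6) gives $\omega(y+\epsilon-F)=\xi(y-F)$. So $\beta(\epsilon)$ is exactly a sample fit. We will show that this sample-dependent perturbation can be replaced by independent Gaussian noise.

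### 3.2 The limit of the penalized estimators

We consider a sequence of populations and designs with $N\to\infty$ (Isaki and Fuller, 1982). The positive constants $c,c_0,C$ do not depend on $N$. For a matrix $W$ whose columns are indexed by $U$, put
$$\delta(W)=\frac1N\sum_{i\in U}\max_\nu|W_{\nu i}|.$$

**(H1)** $\|y\|^2\le CN$, $p\le CN$, $\|X\|\le C$ and $\|\Lambda\|\le C$.

**(H2)** $c\le\pi_i\le1-c$ for all $i$. The Kullback–Leibler divergence of the design from Poisson sampling with the same $\pi_i$ is $o(N)$.

**(H3)** The pair $(\omega,s)$ satisfies (5) up to errors that tend to zero uniformly in $i$. Moreover, $\min_i\omega_i\ge c$ and $\sum_ie_i^4\le CN$.

**(H4)** There is an integer $k\ge cN$ with the following two properties.

- (a) With design probability tending to one, $\widehat T=X^\top{\rm diag}(\xi)X+\Lambda$ satisfies $u^\top\widehat Tu\ge c\|u\|^2$ for all $u$ with at most $2k$ nonzero entries.
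- (b) The event $G=\{\epsilon:\ |w_j(\epsilon)|>\lambda_j-c_0\text{ for at most }k\text{ indices }j\}$ has probability tending to one.

On $G$ the solution $\beta(\epsilon)$ is unique. Its Jacobian $\nabla\beta$ has rows $T_A^{-1}X_A^\top\Omega$ on $A$ and zero rows elsewhere.

**(H5)** $\ \delta\{\mathbb E\nabla F-{\rm diag}(\ell)\}+\delta\{\mathbb E(\mathbf 1_G\nabla\beta_J)\}+\delta(\mathbb E\nabla w_J)\to0$.

The bound on $\|X\|$ in (H1) is the eigenvalue condition that Dagdoug et al. (2020) use for ridge regression. Subject to the bounds on $\pi_i$, (H2) covers Poisson sampling, conditional Poisson sampling, and stratified simple random sampling with $o(N)$ strata. In the last case the divergence is at most $\sum_h\log(N_h+1)$, where the $N_h$ are the stratum sizes.

Assumption (H4) holds with $k\ge p$ when the smallest eigenvalue of $\widehat T$ stays away from zero, for instance when $\Lambda\succeq cI$. For the lasso with $p>n$, it is a sparse eigenvalue condition that allows a number of selected variables proportional to $n$.

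Assumption (H5) says that a typical unit has a vanishing expected influence on any other unit's fitted value, on any penalized coefficient and on any score. It does not require small leverages or small correlations between predictors.

Define the adjusted residuals
$$\widehat r_i=\frac{\widehat e_i}{1-\ell_i/\pi_i}\quad(i\in S),\qquad \widehat r_i=\widehat e_i\quad(i\notin S).$$

**Result 3.1.** *Assume (H1)–(H5).*

*(i) Let the functions $\psi_i$ satisfy $|\psi_i(0)|\le C$ and $|\psi_i(x)-\psi_i(x')|\le C(1+|x|+|x'|)|x-x'|$. Then both $\sum_{i\in U}\psi_i(\widehat r_i)$ and $\sum_{i\in S}\psi_i(\widehat r_i)/\pi_i$ are equal to*
$$\sum_{i\in U}\mathbb E\,\psi_i\{r_i(\epsilon)\}+o_{\rm p}(N).$$

*(ii) Let the functions $\varphi_j:\mathbb R^2\to\mathbb R$ be uniformly bounded and uniformly Lipschitz. Then*
$$\sum_{j\in J}\varphi_j(\widehat\beta_j,\widehat w_j)=\sum_{j\in J}\mathbb E\,\varphi_j\{\beta_j(\epsilon),w_j(\epsilon)\}+o_{\rm p}(N).$$

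The test functions may vary with $i$ and $j$, so the result applies within any domain and any group of variables.

**Result 3.2.** *Assume (H1)–(H5). Then*
$$\frac1N(\widehat t_{\rm pen}-t_y)=-\frac1N\sum_{i\in U}(1-\omega_i)e_i+o_{\rm p}(1).\tag{7}$$
*In particular, $\widehat t_{\rm pen}$ is design-consistent if and only if $\sum_i(1-\omega_i)e_i=o(N)$. Moreover,*
$$\sum_{i\in S}\frac{1-\pi_i}{\pi_i^2}\,\widehat e_i^{\,2}=\sum_{i\in U}\Big(1-\frac{\ell_i}{\pi_i}\Big)^2s_i^2+o_{\rm p}(N),\qquad \sum_{i\notin S}\frac{\widehat e_i^{\,2}}{\pi_i}=\sum_{i\in U}s_i^2+o_{\rm p}(N).\tag{8}$$

Since $\sum_i\ell_i\le\mathbb E|A|$, the bias in (7) vanishes when the noisy census selects $o(n)$ variables on average. With an unpenalized intercept we have $\sum_i\omega_ie_i=0$, so the bias also vanishes when the $\omega_i$ are asymptotically equal. It thus comes from differences between units in leverage or in inclusion probability.

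If the residuals did not depend on the sample, the two left-hand sides in (8) would have the same design expectation. The first is the customary variance estimator under Poisson sampling. Overfitting shrinks the contribution of unit $i$ to it by the factor $(1-\ell_i/\pi_i)^2$.

**Remark 3.1.** Assumption (H5) cannot be dropped from Result 3.1. Take $X=\Lambda=I$, $y_i=1$, $\lambda_j=1$, and Bernoulli sampling at rate $1/2$. Proposition 3.1 below provides $(\omega,s)$. Soft thresholding is odd, nondecreasing and 1-Lipschitz, so $1/2\le e_i\le1$. Hence (H1)–(H4) hold and $s_i\ge1/2$. But $\widehat\beta_j$ takes only two values, whereas $\beta_j(\epsilon)$ is a soft-thresholded nondegenerate normal variable, so (ii) fails.

### 3.3 Conditions under which the assumptions hold

The first proposition concerns the existence of the noisy census.

**Proposition 3.1.** *Assume (H1) and (H2). Let $k\ge cN$ and fix $\omega_0\in(0,1/2)$. Suppose that, for all $i$ and all sets $A$ of at most $k$ variables,*
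$$\omega_0\,x_{iA}^\top(\omega_0X_A^\top X_A+\Lambda_A)^+x_{iA}\le(1-2\omega_0)\pi_i .\tag{9}$$
*Suppose also that either $k\ge p$, or all but $k/2$ of the $\lambda_j$ exceed a sufficiently large constant $\lambda_0$. Then some $(\omega,s)$ with $\min_i\omega_i\ge\omega_0$ satisfies (5) with errors at most $1/N$. If $\sum_ie_i^4\le CN$ for this solution, then (H4)(b) holds.*

When $\Lambda\succeq cI$, condition (9) holds with $k\geq p$ for small $\omega_0$. For this elastic net, only (H5) and the fourth-moment bound are needed beyond (H1) and (H2).

The next proposition shows that (H5) is typical, whatever the correlations between predictors.

**Proposition 3.2.** *Let $\Lambda$ be given. Let the rows of $X$ be drawn independently from $\mathcal N(0,\Sigma_i/N)$ with $\|\Sigma_i\|\le C$; an unpenalized intercept may be appended. For almost every realization, (H1)–(H4) imply (H5), even if $y$, the $\lambda_j$ and the design are chosen as functions of $X$.*

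## 4 Stratified simple random sampling with irrelevant predictors

Let $U$ consist of two strata of size $N/2$, sampled without replacement at fixed rates $1>\pi_1>\pi_2>0$. In this section, subscripts 1 and 2 refer to strata. Let $y$ be the indicator of the first stratum, so that $t_y/N=1/2$.

The matrix $X$ contains an unpenalized intercept and $p-1$ further columns, with $p/N\to\gamma\in(0,1/2)$. Within each stratum, these columns are centered, mutually orthogonal and of squared norm $1/2$. They are drawn uniformly under these constraints, independently in the two strata, and then held fixed. We use the lasso with a common, fixed $\lambda$.

Let $Z$ be standard normal, and put
$$\bar\omega=\frac{\omega_1+\omega_2}2,\qquad \tau^2=\frac{\omega_1^2s_1^2+\omega_2^2s_2^2}2,\qquad e_1=\frac{\omega_2}{2\bar\omega},\qquad e_2=-\frac{\omega_1}{2\bar\omega}.$$
With $\ell_h=\gamma\,\omega_h\,\mathbb P(|\tau Z|>\lambda)/\bar\omega$, system (5) becomes
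$$\omega_h=\frac{\pi_h-\ell_h}{\pi_h(1-\ell_h)},\qquad s_h^2=\sigma_h^2\,\frac{e_h^2+\gamma\bar\omega^{-2}\,\mathbb E(|\tau Z|-\lambda)_+^2-\ell_h^2s_h^2}{(1-\ell_h)^2},\qquad h=1,2.\tag{10}$$

**Result 4.1.** *For every sufficiently large fixed $\lambda$, system (10) has a solution for which (H1)–(H5) hold for almost every sequence of matrices $X$. In design probability,*
$$\frac{\widehat t_{\rm pen}}N\to\frac{\omega_1}{\omega_1+\omega_2}>\frac12=\frac{t_y}N .$$

The limit of $p/n$ is $2\gamma/(\pi_1+\pi_2)$, which can be arbitrarily small or larger than one. The Horvitz–Thompson estimator has no error in this population. The lasso estimator uses the correct design weights in both (1) and (2), yet it is biased toward the more heavily sampled stratum.

## 5 Final remarks

Under (H1)–(H5), the noisy census describes the lasso and elastic-net estimators to first order and settles whether they are design-consistent.

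We have not obtained their design variance or a central limit theorem. Vanishing sampling fractions are not covered, nor are predictors with a diverging leading eigenvalue. Finally, the $\omega_i$ depend on unobserved $y$-values, so (7) is not by itself a bias correction. It suggests estimating $\ell_i/\pi_i$ by the sample leverage on the selected variables, but the consistency of that estimate remains to be proved.

## Appendix

The constants $c$ and $C$ may change from line to line. For functions of a standard normal vector $\Gamma$, we use Gaussian integration by parts and the Poincaré inequalities
$${\rm Var}f\le\mathbb E\|\nabla f\|^2,\qquad \mathbb E(f-\mathbb Ef)^4\le C\,\mathbb E\|\nabla f\|^4 .$$
We also use the covariance identity (see Chatterjee, 2009), in which $\Gamma'$ is an independent copy of $\Gamma$:
$${\rm Cov}(f,h)=\int_0^1\mathbb E\,\big\{\nabla f(\alpha\Gamma+\sqrt{1-\alpha^2}\,\Gamma')^\top\nabla h(\Gamma)\big\}\,d\alpha .\tag{11}$$

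Under (H2) and (H3), the identities (6) hold up to $o(1)$. Hence, for large $N$,
$$1-\ell_i\ge1-\ell_i/\pi_i\ge c,\qquad \varrho:=\max_i\frac{\sigma_i^2\ell_i}{1-\ell_i}\le1-c .$$
Since $T\succeq c\widehat T$, the matrix $T$ inherits the sparse eigenvalue bound in (H4)(a).

### Three preliminary lemmas

For a random vector $V$ indexed by $U$, put $\|V\|_*^2=\sum_i\omega_i(1-\ell_i)^2\,\mathbb EV_i^2$.

**Lemma 1.** *Let the pairs $(\epsilon_i,\epsilon_i')$ be centered, jointly Gaussian and independent across $i$. Suppose that $\epsilon$ has variances $s_i^2$, and that $\epsilon'$ either has the same law or is zero. Then*
$$\|r(\epsilon)-r(\epsilon')\|_*\le\sqrt\varrho\,\|(\epsilon-\epsilon')/\sigma\|_* .$$

*Proof.* Integration by parts gives $\mathbb E(\Delta F_i\Delta\epsilon_i)=\ell_i\mathbb E(\Delta\epsilon_i)^2$. Expanding the square and using (3),
$$\|\Delta r\|_*^2=\sum_i\omega_i\mathbb E(\Delta F_i-\ell_i\Delta\epsilon_i)^2\le\sum_i\omega_i\ell_i(1-\ell_i)\mathbb E(\Delta\epsilon_i)^2\le\varrho\|\Delta\epsilon/\sigma\|_*^2 .\qquad\square$$

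**Lemma 2.** *Under (H2) and (H3), $\sum_is_i^4+\sum_i\mathbb Er_i^4\le CN$.*

*Proof.* By (4), $\Pi=\Omega^{1/2}\nabla F\,\Omega^{-1/2}$ is symmetric, $0\preceq\Pi\preceq I$ and $\mathbb E\Pi_{ii}=\ell_i$. Let $V$ be the entrywise square of $\Pi-{\rm diag}(\ell)$. Then $\|V\|\le1$, and row $i$ of $\mathbb EV$ has sum at most $\ell_i(1-\ell_i)$.

Put $u=\omega s^2$ and $B={\rm diag}\{\sigma^2/(1-\ell)^2\}$. The Poincaré inequality gives $\omega_i(1-\ell_i)^2{\rm Var}(r_i)\le\{(\mathbb EV)u\}_i$. By (5), we then have, coordinatewise,
$$u\le C(1+e^2)+B(\mathbb EV)u .$$
The nonnegative matrix $B\,\mathbb EV$ has row sums at most $\varrho$. It is similar to the symmetric matrix $B^{1/2}(\mathbb EV)B^{1/2}$, whose norm is therefore at most $\varrho$. Thus $\|B^{-1/2}u\|\le C\sqrt N+\varrho\|B^{-1/2}u\|$, which bounds $\sum_is_i^4$.

Finally, $\sum_i\mathbb E(r_i-\mathbb Er_i)^4\le C\,\mathbb E\|Vu\|^2\le CN$ and $|\mathbb Er_i|\le C|e_i|$. $\square$

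**Lemma 3.** *Let $T'\succeq0$ satisfy $\|T'\|\le C$ and the sparse eigenvalue bound in (H4)(a). Let $(\beta,w)$ and $(\beta',w')$ be subgradient pairs, with $|w_j|>\lambda_j-c_0/2$ for at most $3k/2$ indices. Put $D=\Delta\beta^\top T'\Delta\beta+\Delta\beta^\top\Delta w$. Then*
$$\|\Delta\beta\|^2\le C(D+D^2/N).$$

*Proof.* For every other index, $\beta_j=0$ and $\Delta\beta_j\Delta w_j\ge c_0|\Delta\beta_j|/2$. These entries of $\Delta\beta$ therefore have absolute sum at most $2D/c_0$. Let $u'$ consist of them, with the $\lfloor k/2\rfloor$ largest in absolute value removed. Then $\|u'\|^2\le\|u'\|_\infty\|u'\|_1\le CD^2/N$.

The vector $u=\Delta\beta-u'$ has at most $2k$ nonzero entries, so $c\|u\|^2\le u^\top T'u\le2D+C\|u'\|^2$. $\square$

### A comparison lemma

Let $\zeta$ be standard normal in $\mathbb R^N$. Let $a_1,\dots,a_N$ and $\chi$ be smooth real functions, bounded by $C$ together with their first three derivatives. Assume that $\mathbb Ea_i(\zeta_i)=0$, and write $a$ for the vector with entries $a_i=a_i(\zeta_i)$. Fix $\eta>0$ and let $t\in[0,1]$.

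A *program* has at most $C$ steps. Step $m$ forms an *argument*
$$z^m=\mu^m+\sum_{m'<m}L^{mm'}v^{m'}$$
of dimension at most $CN$, where $\mu^m$ and $L^{mm'}$ are deterministic and $\|L^{mm'}\|\le C$. It then produces an *output* $v^m$ in one of two ways.

- In a *plain step*, $v^m_\nu=f^m_\nu(z^m_\nu)$, where $f^m_\nu$ is smooth and its first three derivatives are bounded by $C$.
- In a *noise step*, $z^m\in\mathbb R^N$ and $v^m=\sqrt t\,a\,\chi(z^m)+\sqrt{1-t}\,g^m+\eta Z^m$.

Write $\mathbb E_t$ for expectation when the parameter is $t$. The $Z^m$ are independent standard normal vectors. The $g^m$ are centered, jointly Gaussian and independent across units, with
$$\mathbb E(g_i^mg_i^{m'})=\mathbb E(a_i^2)\,\mathbb E_0\{\chi(z_i^m)\chi(z_i^{m'})\}.$$
This defines their law recursively. The families $\zeta$, $(Z^m)$ and $(g^m)$ are independent.

For a noise step $m$, let $\partial_{mi}$ be the derivative with respect to a constant added to $v^m_i$ and propagated through the later steps. Let $W^{m'm}$ be the matrix with columns $\partial_{mi}z^{m'}$, $i\in U$.

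**Lemma 4.** *Suppose that $\delta(\mathbb E_0W^{m'm})\to0$ for all steps $m'$ and all noise steps $m$.*

*(i) Let $R=\mu+\sum_mL^mv^m$, with $\mu$ and $L^m$ deterministic, $\|L^m\|\le C$ and $\mathbb E_0\|R\|^2\le CN$. Then $\mathbb E_1\|R\|^2=\mathbb E_0\|R\|^2+o(N)$.*

*(ii) Let the $\varphi_\nu$ be uniformly bounded and uniformly Lipschitz. At $t=1$,*
$$\sum_\nu\varphi_\nu(z_\nu^m)=\sum_\nu\mathbb E_0\varphi_\nu(z^m_\nu)+o_{\rm p}(N).$$
*If $m$ is a noise step, then also $\sum_ia_i\varphi_i(z_i^m)=o_{\rm p}(N)$.*

*Proof.* Express $\zeta$, $(Z^m)$ and $(g^m)$ linearly in one standard normal vector $\Gamma$. All arguments and outputs are $C$-Lipschitz in $\Gamma$ and in the added constants. The estimates below are uniform in $t$.

Let $\tilde a_i(x)=e^{x^2/2}\int_x^\infty a_i(u)e^{-u^2/2}du$. This solution of Stein's equation is bounded and has a bounded derivative. It satisfies $\mathbb E(a_ih)=\mathbb E(\tilde a_i\,\partial h/\partial\zeta_i)$, and in particular $\mathbb E(\tilde a_ia_i')=\mathbb E(a_i^2)$. On functions of the outputs and of the $Z^m$, the chain rule gives
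$$\frac\partial{\partial\zeta_i}=\sqrt t\,a_i'\sum_{m\text{ noise}}\chi(z_i^m)\,\partial_{mi}.\tag{12}$$

Put $Y_i^{mm'}=\tilde a_ia_i'\chi(z_i^m)\chi(z_i^{m'})$. We prove the following two statements by induction on $M$. Both are empty for $M=0$.

- (A$_M$) $\sum_i\mathbb E_t\delta_i=o(N)$, where $\delta_i=\max_{m,m'\le M}\|\partial_{mi}z^{m'}\|_\infty\le C$.
- (B$_M$) $\sum_i|\mathbb E_tY_i^{mm'}-\mathbb E(g_i^mg_i^{m'})|=o(N)$ for all noise steps $m,m'\le M$.

Assume both statements. Let $\Theta$ be a function of $v=(v^1,\dots,v^M)$ and of the $Z^m$, of one of two types.

1. A polynomial of degree two with $\sup_t\mathbb E_t\|\nabla_v\Theta\|^2\le CN$ and $\|\nabla^2\Theta\|_F^2\le CN$.
2. A sum $\sum_\nu\varphi_\nu(z_\nu^m,z_\nu^{m'})$ with $m,m'\le M+1$, where the $\varphi_\nu$ have three uniformly bounded derivatives. For this type we also assume (A$_{M+1}$) and use the corresponding $\delta_i$.

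Type 2 satisfies the same gradient and Hessian bounds as type 1. Steps 1 and 2 show that, uniformly in $\Theta$,
$$\mathbb E_t\Theta-\mathbb E_0\Theta=o(N).\tag{13}$$

*Step 1: derivative bounds.* Fix noise steps $m,m'\le M$. For each unit $i$, let the subscripts 1 and 2 denote $\partial_{mi}$ and $\partial_{m'i}$. Let the subscript 3 denote the derivative in $\Gamma$ along a vector $d_i$, where the $d_i$ are the columns of any matrix of norm at most $C$. The dependence of these derivatives on $i$ is left implicit. Each first derivative, viewed as a matrix with one column per unit, has bounded norm.

Each output coordinate is a linear function of $\Gamma$ plus a function $h(z_\nu,\zeta_\nu)$ with bounded derivatives, where $\zeta_\nu$ is absent in plain steps. Coordinatewise,
$$v_{12}=h_zz_{12}+h_{zz}z_1z_2,\qquad v_{13}=h_zz_{13}+z_1(h_{zz}z_3+h_{z\zeta}\zeta_3),\tag{14}$$
and $v_{23}$ is similar. Induction over the steps gives, for every $b\in\mathbb R^N$,
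$$\|v_{12}\|+\|v_{13}\|+\|v_{23}\|\le C\delta_i,\qquad\|\nabla_\Gamma v_1\|_F\le C,\qquad\Big\|\sum_ib_iv_{12}\Big\|\le C\|b\| .\tag{15}$$
The first bound uses $\|z_1\|_\infty,\|z_2\|_\infty\le\delta_i$, and the second uses $\|{\rm diag}(z_1)\|_F\le C$. For the third, the matrix with columns $z_1z_2$ has bounded absolute row and column sums by the Cauchy–Schwarz inequality, and hence bounded norm.

Differentiating (14) once more shows that $v_{123}-h_zz_{123}$ is a sum of finitely many coordinatewise products $PP'$. In each, $\|P\|\le C\delta_i$ and $P'$ is a first derivative. Since $\sum_i(P'_\nu)^2\le C$, we have $|\sum_iP_\nu P'_\nu|^2\le C\sum_iP_\nu^2$. Summing over $\nu$ and using induction over the steps gives $\|\sum_iv_{123}\|^2\le C\sum_i\delta_i^2$.

Put $H=\sqrt N+\|\nabla_v\Theta\|$. The chain rule now yields
$$\sum_i(\Theta_1^2+\Theta_2^2+\Theta_{12}^2)\le CH^2,\qquad\Big|\sum_i\Theta_{123}\Big|\le CH\Big(\sum_i\delta_i^2\Big)^{1/2}.\tag{16}$$
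Indeed, the terms containing $\nabla_v\Theta$ are covered by the preceding bounds. For those containing $\nabla^2\Theta$, its product with any matrix of first derivatives has Frobenius norm at most $C\sqrt N$. The term containing $\nabla^3\Theta$ is zero for type 1, and is at most $C\delta_i$ for type 2.

*Step 2: interpolation.* For $0<t<1$,
$$2\frac d{dt}\mathbb E_t\Theta=\sum_{m,i}\mathbb E_t\Big[\Big\{\frac{a_i\chi(z_i^m)}{\sqrt t}-\frac{g_i^m}{\sqrt{1-t}}\Big\}\partial_{mi}\Theta\Big].$$
Integrate by parts in $g$, and in $\zeta_i$ using (12). The terms in which $\partial_{mi}$ or $\partial_{m'i}$ falls on a factor $\chi$ are at most $C\delta_i(|\Theta_1|+|\Theta_2|)$. Their expected sum is $o(N)$ by (16) and (A$_M$). What remains is
$$\sum_{m,m'}\sum_i\mathbb E_t\big[\{Y_i^{mm'}-\mathbb E(g_i^mg_i^{m'})\}\,\Theta_{12}\big].$$

If $Y_i^{mm'}$ is replaced by its mean, this expression is $o(N)$ by (B$_M$), (16) and the boundedness of $Y_i^{mm'}$. The error in this replacement is $\sum_i{\rm Cov}(Y_i^{mm'},\Theta_{12})$. By (11), it is an average of $\sum_i\Theta_{123}$, with $d_i$ equal to the gradient of $Y_i^{mm'}$ at another point. These directions are admissible because $\Gamma\mapsto(Y_i^{mm'})_i$ is $C$-Lipschitz. The error is therefore $o(N)$ by (16). This proves (13).

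*Step 3: proof of (A$_{M+1}$).* Let $W=W^{M+1,m}$. For a matrix $V$ with $\|V\|_F^2\le N$, the function $\Theta=(z^{M+1})^\top VZ^m$ is of type 1, and $\mathbb E_t\Theta=\eta\,{\rm tr}(V^\top\mathbb E_tW)$. Hence (13) gives $\|\mathbb E_tW-\mathbb E_0W\|_F=o(\sqrt N)$. Since $\delta(\cdot)\le\|\cdot\|_F/\sqrt N$, it follows that $\delta(\mathbb E_tW)\to0$.

By (15), $\|\nabla W_{\nu i}\|\le C\delta_i$ and $\sum_\nu\|\nabla W_{\nu i}\|^2\le C$, with $\delta_i$ taken at level $M$. The fourth-moment Poincaré inequality gives
$$\mathbb E_t\sum_\nu(W_{\nu i}-\mathbb E_tW_{\nu i})^4\le C\,\mathbb E_t\delta_i^2 .$$
Thus $\mathbb E_t\delta(W-\mathbb E_tW)\to0$, and (A$_{M+1}$) holds.

*Step 4: proof of (B$_{M+1}$).* By (12), the derivative of $\chi(z_i^m)\chi(z_i^{m'})$ in $\zeta_i$ is at most $C\delta_i$ in absolute value. The Poincaré inequality in $\zeta_i$ alone gives
$$\big|\mathbb E_tY_i^{mm'}-\mathbb E(a_i^2)\,\mathbb E_t\{\chi(z_i^m)\chi(z_i^{m'})\}\big|\le C(\mathbb E_t\delta_i^2)^{1/2}.$$
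Now apply (13) to $\sum_i\pm\chi(z_i^m)\chi(z_i^{m'})$, with arbitrary signs. This gives (B$_{M+1}$) and completes the induction.

*Step 5: conclusion.* Noise outputs have mean squared norm at most $CN$, and plain steps are Lipschitz. Hence $\sup_t\mathbb E_t\|R\|^2\le CN$, so $\|R\|^2$ is of type 1 and (i) follows.

For (ii), uniform approximation reduces the claim to $\varphi_\nu$ with three bounded derivatives. Both sums have variance $O(N)$ by the Poincaré inequality. The mean of the first is given by (13). For the second, (12) gives $|\mathbb E_1\{a_i\varphi_i(z_i^m)\}|\le C\,\mathbb E_1\delta_i$. $\square$

### Proof of Result 3.1

We build a program that reproduces the noisy census at $t=0$ and nearly solves the sample problem at $t=1$.

*Step 1: a fixed-point form of the census.* Choose a constant $\kappa>0$ with $\kappa T\preceq I$, and put $K=I-\kappa T$. Let $\mathcal S$ be coordinatewise soft thresholding at the levels $\kappa\lambda_j$. Every $\theta\in\mathbb R^p$ has an *associated* subgradient pair $(\mathcal S\theta,(\theta-\mathcal S\theta)/\kappa)$.

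By (3) and (H4), the map $\beta(\cdot)$ is $C$-Lipschitz on $G$. Extend it to a $C$-Lipschitz map on $\mathbb R^N$ by Kirszbraun's theorem, and put $\theta(\epsilon)=\beta(\epsilon)+\kappa w(\epsilon)$. On $G$, the pair associated with $\theta$ is $(\beta,w)$, and
$$\theta=K\mathcal S\theta+\kappa X^\top\Omega(y+\epsilon),\qquad F=X\mathcal S\theta .\tag{17}$$
The norm of the error in either identity is a Lipschitz function of $\epsilon$ that vanishes with probability at least $1/2$. Its second moment is thus at most twice its variance. This is at most $C\max_is_i^2\le C\sqrt N$, by Lemma 2.

For $x\in\mathbb R^N$, define the affine maps
$$\theta_{\rm lin}(x)=\mathbb E\theta+(\mathbb E\nabla\theta)x,\qquad r_{\rm lin}(x)=\mathbb Er+(\mathbb E\nabla r)x .$$
Their matrices have bounded norm. By (H4)(b) and (H5),
$$\delta(\mathbb E\nabla\theta_J)+\delta(\mathbb E\nabla r)\to0.\tag{18}$$

*Step 2: the program.* Fix an integer $Q\geq2$ and $\eta\in(0,1)$. Let $\xi_i'$ equal $1/\pi_i$ if $\zeta_i$ is below the standard normal $\pi_i$-quantile, and 0 otherwise. This defines a Poisson sample. Choose the following smooth functions, with derivative bounds that may depend on $\eta$ but not on $N$.

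- The $a_i$ are centered and uniformly bounded, with $\mathbb E(a_i-\xi'_i+1)^2\le\eta^6$.
- The function $\chi$ is 1-Lipschitz, with $|\chi|\le2/\eta$ and $|\chi(x)-x|\le\eta x^2$.
- The coordinatewise map $f$ satisfies $|f_j-\mathcal S_j|\le\eta$, and $f_j$ is the identity for $j\notin J$.

Start from $\tilde r^0=s/\sigma$. For $q=0,\dots,Q$, let $\tilde\epsilon^q$ be the output of a noise step with argument $\tilde r^q$. For a function $V$ of $\tilde\epsilon^q$, write
$$\mathcal PV=V-\mathbb E_0V-(\mathbb E_0\nabla V)\tilde\epsilon^q .$$
Define
$$\theta^{q,0}=\theta_{\rm lin}(\tilde\epsilon^q),\qquad\theta^{q,m+1}=\theta_{\rm lin}(\tilde\epsilon^q)+K\,\mathcal Pf(\theta^{q,m}).$$
Stop at a deterministic index $m<M:=\lceil\eta^{-1/2}\rceil$, to be chosen in Step 3, and set
$$\tilde\theta^q=\theta^{q,m},\qquad\tilde r^{q+1}=r_{\rm lin}(\tilde\epsilon^q)-\frac{X\,\mathcal Pf(\tilde\theta^q)}{1-\ell}.$$
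Finally, add a plain step with output $u=\chi(\tilde r^Q)$.

This is a program with arguments $\theta_J^{q,m}$ and $\tilde r^q$, and with constants depending on $\eta$ and $Q$. At $t=0$, each nonconstant argument depends on a single noise output. Because of $\mathcal P$, its expected Jacobian is exactly $\mathbb E\nabla\theta_J$ or $\mathbb E\nabla r$. By (18), Lemma 4 applies.

*Step 3: the program at $t=0$.* Write $V\approx V'$ if
$$\lim_{\eta\to0}\limsup_{N\to\infty}N^{-1}\mathbb E_0\|V-V'\|^2=0.$$
From now on, $C$ does not depend on $\eta$ or $Q$.

The coordinates of $\tilde\epsilon^q$ are independent centered normal variables, with variances
$$(s_i^q)^2=\mathbb E(a_i^2)\,\mathbb E_0\chi(\tilde r_i^q)^2+\eta^2 .$$
The vector $\epsilon^q=s\tilde\epsilon^q/s^q$ therefore has the law of the census noise. We show by induction on $q$ that
$$\tilde\epsilon^q\approx\epsilon^q,\qquad\tilde\theta^q\approx\theta(\epsilon^q),\qquad\chi(\tilde r^{q+1})\approx r(\epsilon^q).\tag{19}$$
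The first relation is equivalent to $s^q\approx s$. For $q=0$, it follows from Lemma 2. For $q\ge1$, it follows from (5) and the third relation at $q-1$.

For the second relation, note that $\mathcal P$ is the orthogonal projection that removes the affine part of a function of $\tilde\epsilon^q$, or equivalently of $\epsilon^q$. Put $\Delta_m=\theta^{q,m}-\theta(\epsilon^q)$, and let $(\Delta\beta_m,\Delta w_m)$ be the difference of the associated pairs. By (17),
$$\Delta_{m+1}=(\mathbb E\nabla\theta)(\tilde\epsilon^q-\epsilon^q)+\mathcal P(K\Delta\beta_m+E_m),$$
where $\mathbb E_0\|E_m\|^2\le C\eta^2N$ for large $N$. The two terms on the right are orthogonal. We have $\mathbb E_0\|\Delta_0\|^2\le CN$, and hence $\mathbb E_0\|\Delta_m\|^2\le CM^2N$ for $m\le M$.

Let $D_m=\Delta\beta_m^\top T\Delta\beta_m+\Delta\beta_m^\top\Delta w_m$. Since $K^2\preceq I-\kappa T$ and $\Delta_m=\Delta\beta_m+\kappa\Delta w_m$,
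$$\|K\Delta\beta_m\|^2\le\|\Delta_m\|^2-\kappa D_m-\kappa^2\|\Delta w_m\|^2 .$$
Insert this in the recursion and sum over $m<M$. The terms $\mathbb E_0\|\Delta_m\|^2$ telescope, so some $m<M$ satisfies
$$\mathbb E_0(D_m+\|\Delta w_m\|^2)\le C\big(N/M+\eta MN+\mathbb E_0\|\tilde\epsilon^q-\epsilon^q\|^2\big).$$
We stop at this index.

Lemma 3, applied on the event $\epsilon^q\in G$, shows that $\|\Delta_m\|/\sqrt N\to0$ in probability as $N\to\infty$ and then $\eta\to0$. For fixed $\eta$, the Poincaré inequality and Lemma 2 give ${\rm Var}\|\Delta_m\|=O(\sqrt N)$. The convergence therefore also holds in mean square, which is the second relation in (19).

By (17), $r(\epsilon^q)\approx r_{\rm lin}(\epsilon^q)-X\mathcal P\mathcal S\theta(\epsilon^q)/(1-\ell)$. Hence $\tilde r^{q+1}\approx r(\epsilon^q)$, and Lemma 2 gives the third relation.

Next, for $1\le q<Q$,
$$\mathbb E_0(\tilde\epsilon_i^{q+1}-\tilde\epsilon_i^q)^2=\mathbb E(a_i^2)\,\mathbb E_0\{\chi(\tilde r_i^{q+1})-\chi(\tilde r_i^q)\}^2+2\eta^2 .$$
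Together with (19) and Lemma 1, this gives
$$\|r(\epsilon^{q+1})-r(\epsilon^q)\|_*\le\sqrt\varrho\,\|r(\epsilon^q)-r(\epsilon^{q-1})\|_*+o(\sqrt N)\tag{20}$$
in the same double limit.

Consider the following affine functions of the outputs:
$$R_1=\tilde\theta^Q-Kf(\tilde\theta^Q)-\kappa X^\top\Omega(y+\tilde\epsilon^Q),\qquad R_2=y-Xf(\tilde\theta^Q)+\ell\tilde\epsilon^Q-(1-\ell)u .$$
By (17) and (19), $R_1\approx0$ and $R_2\approx(1-\ell)\{r(\epsilon^Q)-r(\epsilon^{Q-1})\}$. Iterating (20),
$$\limsup_{\eta\to0}\limsup_{N\to\infty}N^{-1}\mathbb E_0(\|R_1\|^2+\|R_2\|^2)\le C(1-c)^Q .\tag{21}$$

*Step 4: the program at $t=1$.* Limits are now taken in the order $N\to\infty$, $\eta\to0$, $Q\to\infty$. Write $V\simeq V'$ if $\|V-V'\|/\sqrt N\to0$ in probability. By Lemma 4(i) and (21), $R_1\simeq0$ and $R_2\simeq0$.

Marton's (1986) inequality states that a law on $\{0,1\}^N$ at divergence $d$ from a product law can be coupled with it so that, on average, at most $\sqrt{Nd/2}$ coordinates differ. By (H2), we can therefore couple $S$ with $\zeta$ so that
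$$\mathbb E\|a-(\xi-1)\|^2\le2\eta^6N+o(N).\tag{22}$$
Since $|u_i|\le2/\eta$, it follows that $\tilde\epsilon^Q\simeq(\xi-1)u$.

Let $(\beta^\circ,w^\circ)$ be the pair associated with $\tilde\theta^Q$, and put $e^\circ=y-X\beta^\circ$. From $R_2\simeq0$ we get $e^\circ\simeq(1-\ell\xi)u$. From $R_1\simeq0$ and (6) we get
$$w^\circ+\Lambda\beta^\circ\simeq X^\top\Omega(e^\circ+\tilde\epsilon^Q)\simeq X^\top\{\omega(1-\ell)\xi u\}\simeq X^\top(\xi e^\circ).$$
Equivalently,
$$R_3:=\widehat T(\beta^\circ-\widehat\beta)+w^\circ-\widehat w\simeq0 .$$

Lemma 4(ii) and (19) show that both assertions of Result 3.1 hold, in this order of limits, with $(u,\beta^\circ,w^\circ)$ in place of $(\widehat r,\widehat\beta,\widehat w)$. For the weighted sum, $a_i$ may be replaced by $\xi_i-1$ because of (22) and $|\psi_i(u_i)|\le C\eta^{-2}$. In particular, $\|u\|^2\le CN+o_{\rm p}(N)$.

Apply the second assertion to a Lipschitz function lying between the indicators of $|w_j|>\lambda_j-c_0/2$ and of $|w_j|>\lambda_j-c_0$. By (H4)(b), with probability tending to one, at most $3k/2$ indices satisfy $|w_j^\circ|>\lambda_j-c_0/2$.

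Lemma 3 now applies with $T'=\widehat T$, $\Delta\beta=\beta^\circ-\widehat\beta$ and $D=\Delta\beta^\top R_3$. It gives
$$\|\Delta\beta\|^2\le C\|\Delta\beta\|\,\|R_3\|+C\|\Delta\beta\|^2\|R_3\|^2/N .$$
Hence $\widehat\beta\simeq\beta^\circ$ and $\widehat w\simeq w^\circ$. It follows that $\widehat r=\widehat e/(1-\ell\xi)\simeq u$. Both assertions therefore hold for $(\widehat r,\widehat\beta,\widehat w)$, which does not depend on $\eta$ or $Q$. $\square$

### Proof of Result 3.2

Since $\xi_i(\xi_i-1)=\xi_i\sigma_i^2$, we have
$$(\xi_i-1)\widehat e_i=\{\xi_i(1-\sigma_i^2\ell_i)-1\}\,\widehat r_i .$$
By (2) and Result 3.1(i), $\widehat t_{\rm pen}-t_y=-\sum_i\sigma_i^2\ell_i\,\mathbb Er_i+o_{\rm p}(N)$. Now use $\mathbb Er_i=e_i/(1-\ell_i)$ and (6) to obtain (7).

The left-hand sides in (8) equal $\sum_i\xi_i\sigma_i^2(1-\ell_i/\pi_i)^2\widehat r_i^{\,2}$ and $\sum_i(1/\pi_i-\xi_i)\widehat r_i^{\,2}$. So (8) follows from Result 3.1(i) and (5). $\square$

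### Proof of Proposition 3.1

Let $\bar\ell_i=\pi_i(1-\omega_i)/(1-\pi_i\omega_i)$ be the value of $\ell_i$ required by the first equation in (5). For the moment, define $r$ with $\bar\ell$ in place of $\ell$.

For a constant $L$, consider the compact convex set of pairs $(\omega,s^2)$ with $\omega\in[\omega_0,1]^N$, $s_i^2\ge1/N$ and $\sum_is_i^2\le1+LN$. Define a map of this set into itself as follows.

- Send $\omega_i$ to the point of $[\omega_0,1]$ nearest to $\omega_i+\bar\ell_i-\ell_i$.
- Send $s_i^2$ to $1/N+\alpha\sigma_i^2\mathbb Er_i^2$, where $\alpha\le1$ is the largest factor that respects the bound on the sum.

The map is continuous, because $F$ is continuous in $(\omega,\epsilon)$ with linear growth and $\ell_i=\mathbb E(\epsilon_iF_i)/s_i^2$. By Brouwer's theorem, it has a fixed point.

If $k\ge p$, then $|A|\le k$. Otherwise, $|A|>k$ implies $k\lambda_0^2/2\le\|w\|^2\le C\|y+\epsilon\|^2$. By Markov's inequality, $\mathbb P(|A|>k)<\omega_0\min_i\pi_i$ once $\lambda_0$ is large in terms of $L$ and $\omega_0$.

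Suppose that $\omega_i=\omega_0$ at the fixed point. Then (4) and (9) give $\ell_i<(1-\omega_0)\pi_i\le\bar\ell_i$, so the map would increase $\omega_i$, a contradiction. If $\omega_i=1$, the fixed-point property gives $0\le\ell_i\le\bar\ell_i=0$. In the remaining case it gives $\ell_i=\bar\ell_i$ directly. Thus $\ell=\bar\ell$ and $\varrho\le1-\omega_0$.

Lemma 1 with $\epsilon'=0$, together with $\|r(0)\|_*\le\|y\|$, yields
$$\|r\|_*\le\|y\|+\sqrt{1-\omega_0}\,\|r\|_*+C .$$
Hence $\sum_i\sigma_i^2\mathbb Er_i^2\le C'N$, with $C'$ independent of $L$ and $\lambda_0$. Taking $L>C'$ forces $\alpha=1$, which proves the first assertion.

The second assertion is trivial if $k\ge p$. Otherwise, $k(\lambda_0-c_0)^2/2\le C\|y+\epsilon\|^2$ outside $G$. By Lemma 2 and Chebyshev's inequality, $\|\epsilon\|^2\le(L+1)N$ with probability tending to one. So (H4)(b) holds for large $\lambda_0$. $\square$

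### Proof of Proposition 3.2

It suffices to treat fixed rational values of the constants in (H1)–(H4). The Jacobians of $F$ and $w$ have bounded norm, so the complement of $G$ contributes $o(1)$ to (H5). On $G$ we have $T_A\succeq cI$. An intercept changes each Jacobian by a matrix of bounded rank and norm. It therefore changes $\delta$ by $O(N^{-1/2})$ and can be ignored.

For given $(\omega,A)$, let $W(X)$ be one of three matrices: the off-diagonal part of (4), the Jacobian $\nabla\beta$, or $\nabla w=X^\top\Omega-T\nabla\beta$. By convexity of $\delta$, it suffices to bound $\delta(W)$ uniformly in $(\omega,A)$.

In the formula for $W$, replace $X$ by its Frobenius projection onto $\{\|X\|\le C\}$, and replace $T_A^{-1}$ by $\phi(T_A)$, where $\phi(x)=1/\max(x,c)$. This changes nothing in the cases of interest. The resulting map $X\mapsto W(X)$ is $C$-Lipschitz in Frobenius norm.

Changing the sign of $x_i$ changes the sign of column $i$ of $W$, so all entries are centered. Gaussian concentration then gives $\mathbb E\delta(W)\le C\sqrt{\log N/N}$. Moreover, $\delta(W)$ is a $(C/N)$-Lipschitz function of the standard normal variables that generate $X$. Hence
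$$\mathbb P\{\delta(W)>\mathbb E\delta(W)+x\}\le e^{-cN^2x^2}.$$

Finally, $\delta(W)$ is $C$-Lipschitz in $\omega$ for the maximum norm. Take a union bound over the $2^p$ sets $A$ and a grid of $(N+1)^N$ values of $\omega$. It gives $\sup_{\omega,A}\delta(W)\le C\sqrt{\log N/N}$ with probability at least $1-e^{-N}$. The Borel–Cantelli lemma completes the proof. $\square$

### Proof of Result 4.1

Consider the box $\omega_h\in[1/2,1]$, $s_h^2\in[\sigma_h^2/16,\sigma_h^2]$. As $\lambda\to\infty$, the right-hand sides of (10) converge uniformly on this box. The first tends to 1 from below, and the second to $\sigma_h^2e_h^2$, where $1/3\le|e_h|\le2/3$. For large $\lambda$, Brouwer's theorem gives a solution in the box.

The ratio $H=\ell_h/\omega_h$ is positive and common to both strata. By (6),
$$\sigma_h^2H=(1/\omega_h-1)(1-\omega_hH).$$
The right-hand side decreases with $\omega_h$, and $\sigma_1<\sigma_2$. Hence $\omega_1>\omega_2$.

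Assumptions (H1) and (H2) are immediate. By concentration on the sphere, almost surely,
$$\max_{i,j}|x_{ij}|+\max_i\big|\|x_i\|^2-\gamma\big|+\max_{i\ne i'}|x_i^\top x_{i'}|\to0 .\tag{23}$$

For a given sample, take the sampled rows of $X_J$ in the first stratum and center them. The resulting matrix acts as a scaled, uniformly random orthogonal projection whose rank is proportional to $N$. By Baraniuk et al. (2008, Theorem 5.2), for some $k\ge cN$ such a map preserves the norms of all $2k$-sparse vectors up to fixed factors, except with probability $e^{-cN}$. Thus $u^\top\widehat Tu\ge c\|u_J\|^2$ for these vectors.

The intercept coordinate of $u$ is at most $C\{(u^\top\widehat Tu)^{1/2}+\|u_J\|\}$ in absolute value. By Markov's inequality and the Borel–Cantelli lemma, (H4)(a) therefore holds for almost every sequence $X$, with $k$ independent of $\lambda$.

Give each unit the values $(\omega_h,s_h)$ of its stratum. Then $T=\bar\omega I$ and $X_J^\top\Omega y=0$, and the coordinates of $X_J^\top\Omega\epsilon$ are independent $\mathcal N(0,\tau^2)$. The vector $\beta_J(\epsilon)$ is obtained by soft thresholding these coordinates and dividing by $\bar\omega$. Hence $\mathbb EF_i=\omega_1/(\omega_1+\omega_2)$, and the $e_i$ are bounded. For large $\lambda$, (H4)(b) follows from the law of large numbers.

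With $P=\mathbb P(|\tau Z|>\lambda)$,
$$\mathbb E\nabla F=\bar\omega^{-1}\big(N^{-1}\mathbf 1\mathbf 1^\top+PX_JX_J^\top\big)\Omega,\qquad(1-\ell_i)^2\,\mathbb Er_i^2=e_i^2+{\rm Var}(F_i)-\ell_i^2s_i^2 .$$
Also, ${\rm Var}(F_i)=\|x_i\|^2\bar\omega^{-2}\mathbb E(|\tau Z|-\lambda)_+^2+O(1/N)$. Together with (23) and (10), these formulas give (H3).

The entries of $\nabla\beta_J$ and $\nabla w_J$ are at most $C\max_{i,j}|x_{ij}|$, so (23) also gives (H5). Finally, $\sum_i\omega_ie_i=0$, and (7) yields
$$\frac{\widehat t_{\rm pen}}N=\frac1N\sum_{i\in U}(y_i-e_i)+o_{\rm p}(1)=\frac{\omega_1}{\omega_1+\omega_2}+o_{\rm p}(1).\qquad\square$$
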